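# Shortest paths in random $k$-nearest neighbor graphs run through the outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Take $n$ independent points from a log-concave density on $\mathbb R^d$, $d\ge2$, whose logarithm has polynomial growth, and form their unweighted $k$-nearest neighbor graph with $k\ge k_d\log n$. We ask how far into the tails its shortest paths go. We prove that for a positive fraction of all pairs of vertices, every shortest path visits one of the $k\,\mathrm{polylog}(n)$ points of lowest density. The fraction is at least $c_0^d$ for an absolute constant $c_0>0$, and we determine its limit for smooth densities with superexponential tails. For Gaussian data this limit exceeds $0.19$ in the standard planar case. It tends to $1$ as the dimension grows, uniformly over all covariance matrices.

## 1. Introduction

An edge of a $k$-nearest neighbor (kNN) graph is long where the data is sparse, so a path can save edges by avoiding dense regions. Alamgir and von Luxburg (2012) made this precise. If the density $p$ is bounded away from zero, the rescaled hop distance converges to the distance $D_q$ with line element $q=p^{1/d}$.

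For a Gaussian, or any density supported on all of $\mathbb R^d$, there is always a sparser region further out. This raises two questions.

1. **Depth of the detours:** Do shortest paths turn back at a finite depth, or do they reach the most extreme points of the sample, however large it is?

2. **Role of the dimension:** Does the effect fade in high dimension, where the exponent $1/d$ flattens the density?

We know of no earlier work on the first question. Limit theorems for graph distances, such as those of Hwang, Damelin and Hero (2016) for power weights and of Dubin, Gorski and Michelen (2026) for $\varepsilon$-graphs, concern settings in which the limiting geodesics stay in a compact set. The closest observation is due to Arias-Castro, Channarond, Pelletier and Verzelen (2018). They show that for uniform data, the boundary of the domain can shorten kNN paths by a constant factor. Small sets that meet a constant fraction of all shortest paths are known in hyperbolic graphs (Chepoi, Dragan and Vaxès, 2017), where they form a central core.

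In Section 3 we show that the kNN graph of a log-concave sample also has such a set, and that it consists of the outliers. Convergence of distances alone could not prove this. A path that turns back halfway to the outliers is longer only by a vanishing proportion, so we have to control shortest paths over order $\log n$ scales of the density.

On the second question, Alamgir and von Luxburg (2012, Section 5) expected weighted and unweighted graphs to behave alike in high dimension. Section 4 shows that for Gaussian data the opposite holds. Almost all unweighted shortest paths visit the outliers, whatever the covariance, while almost no Euclidean-weighted ones do.

Section 5 draws two consequences. (1) Betweenness centrality gives some outliers nearly the largest possible score. (2) For high-dimensional Gaussians, the limit distance passed to methods like Isomap is that of a star.

## 2. Basic definitions

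Let $d\ge2$ and let $p$ be a positive log-concave density on $\mathbb R^d$. Write $q=p^{1/d}=e^{-W}$. Then $W$ is convex and $W(x)\ge c|x|-C$. The letters $c,C$ denote positive constants, which may depend on $p$ unless we call them absolute.

The graph $G_n$ has an i.i.d. sample $X_1,\dots,X_n$ from $p$ as its vertices. Two vertices are adjacent if one is among the $k$ nearest neighbors of the other. The number of edges on a shortest path is $D_{sp}$.

The **$M$ outliers** are the $M$ sample points with the smallest values of $p$. Let $F_n^{\rm all}$ be the fraction of the $\binom n2$ pairs that are connected and all of whose shortest paths contain one of the $M$ outliers. Define $F_n^{\rm some}$ in the same way with "some" in place of "all".

A rectifiable path has $q$-length $L(\gamma)=\int_\gamma q\,ds$, and $D_q(x,y)$ is the infimum of $L$ over paths from $x$ to $y$. We define the **escape distance** $h$ and the **level** $U$ by
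$$h(x)=\lim_{R\to\infty}D_q\big(x,\{|z|\ge R\}\big)>0,\qquad U=-\log h .$$
These definitions do not require $q$ to be normalized. Since $d\ge 2$, the $D_q$-diameter of the sphere $\{|z|=R\}$ tends to zero. Hence
$$|h(x)-h(y)|\le D_q(x,y)\le h(x)+h(y).\tag{1}$$
We call $(x,y)$ an **outer pair** if $D_q(x,y)=h(x)+h(y)$, and set
$$\theta(p)=P\big((X_1,X_2)\text{ is an outer pair}\big).$$

If an affine function with slope $\xi$ touches either $W$ or $U$ from below at $x$, then
$$|\xi|\le q(x)/h(x).\tag{2}$$
For $W$, integrate $q$ along the half-line from $x$ in direction $\xi$. For $U$, apply the first inequality in (1) to a short step in that direction. The first case gives $U\ge W-C$, so the sublevel sets of $U$ are compact.

A **ray** from $x$ is a path $\gamma$, parameterized by $q$-length on $[0,h(x))$, with $h(\gamma(s))=h(x)-s$. Consider paths from $x$ whose endpoints tend to infinity and whose $q$-lengths tend to $h(x)$. By (1) and the Arzelà–Ascoli theorem, a subsequence converges locally uniformly to a ray. In particular, rays exist.

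## 3. Shortest paths for log-concave densities

**Theorem 1 (Shortest paths visit the outliers).** *Assume that $W(x)\le C(1+|x|)^\beta$ for some $\beta$. There are constants $k_d$ and $K=K(d,\beta)$, and an absolute constant $c_0>0$, such that the following holds whenever*
$$k\ge k_d\log n,\qquad k(\log n)^K\le M=o(n).$$

1. *We have $\;c_0^d-o_P(1)\le F_n^{\rm all}\le F_n^{\rm some}\le\theta(p)+o_P(1)$.*
2. *If in addition $W$ is $C^2$ and $W(x)/|x|\to\infty$, then $F_n^{\rm all}$ and $F_n^{\rm some}$ both converge in probability to $\theta(p)$.*

Part 1 covers, for example, products of Laplace or logistic densities. Part 2 covers all Gaussians.

The exponential dependence on $d$ is necessary. For $q=e^{-|x|}$ we have $h=q$. Outside an event of probability exponentially small in $d$, two sample points have norms within $0.01$ of $1$ and enclose an angle of at most $1.6$. The route along the unit sphere is then shorter than $h(x)+h(y)$.

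A condition on the tails is also necessary. For $p\propto(1+|x|^2)^{-d}$, the distance $D_q$ is that of a round sphere, and $\theta(p)=0$.

The proof rests on the fact that rays never approach each other. A nearly shortest path that goes far out must nearly follow two rays. If these are well separated, it cannot pass from one to the other before it runs out of data. We first quantify "well separated".

**Definition 2 (Wide pairs).** Let $m(t)=\inf\{q(z)/h(z):U(z)\ge t\}$. A pair $(x,y)$ is *wide* if there is a $t$ with
$$U(x),U(y)\in[t-1,t]\qquad\text{and}\qquad m(t-3)\,|x-y|>100 .$$

**Proposition 3 (The escape distance is log-concave).** *The function $U$ is convex.*

*Proof.* We use the convex envelope method of Alvarez, Lasry and Lions (1997). First suppose that $W$ is superlinear. Then so is $U$, and its convex envelope satisfies $\hat U\ge W-C$.

By superlinearity, every $x$ is a convex combination $\sum\mu_iz_i$, with all $\mu_i>0$, such that $\hat U(x)=\sum\mu_iU(z_i)$. An affine function with slope $\xi$ that supports $\hat U$ at $x$ therefore touches $U$ at every $z_i$. By (2) and the log-concavity of $q$,
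$$|\xi|\,e^{-\hat U(x)}=\prod_i\big(|\xi|\,h(z_i)\big)^{\mu_i}\le\prod_iq(z_i)^{\mu_i}\le q(x).$$
So $e^{-\hat U}$ is $1$-Lipschitz for $D_q$. It vanishes at infinity, which gives $e^{-\hat U}\le h$. Thus $\hat U=U$.

In general, let $h_\varepsilon$ be the escape distance for $W+\varepsilon|x|^2$. For $R>|x|$,
$$e^{-\varepsilon R^2}D_q(x,\{|z|\ge R\})\le h_\varepsilon(x)\le h(x).$$
Hence $h_\varepsilon\to h$ pointwise, and $h$ is log-concave. $\square$

For a path $\gamma$ of unit Euclidean speed, define $\alpha\in[0,\pi/2]$ almost everywhere by $|(h\circ\gamma)'|=q(\gamma)\cos\alpha$. Along a ray, $\alpha=0$.

**Lemma 4 (Sideways motion).** *If $\gamma$ joins $x$ to $y$ and $U(x),U(y)\le t$, then*
$$|x-y|\le\int_{\gamma\cap\{U\le t\}}ds+\int_{\gamma\cap\{U>t\}}\sin\alpha\,ds .$$

*Proof.* We retract along the gradient flow of a convex function, as in Sharafutdinov (1977). Let $U_\varepsilon$ and $g_\varepsilon$ be mollifications of $U$ and $q/h$. Then $U_\varepsilon$ is smooth and convex, and $|\nabla U_\varepsilon|\le g_\varepsilon$ by (2).

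Fix $\eta>0$ and put $Q=\{U_\varepsilon\le t+\eta\}$. Let $\Pi$ fix $Q$ and carry every other point to $\partial Q$ along the flow $\dot z=-\nabla U_\varepsilon/|\nabla U_\varepsilon|^2$. This map is locally Lipschitz, and smooth outside $Q$.

Two trajectories $z,z'$ that start at the same value of $U_\varepsilon$ keep equal values. Convexity then gives $\langle\nabla U_\varepsilon(z),z-z'\rangle\ge0$, and likewise with $z,z'$ exchanged. So their distance does not increase. Thus, outside $Q$, the derivative of $\Pi$ annihilates $\nabla U_\varepsilon$ and has norm at most $1$ on its orthogonal complement.

Let $E=\{s:U(\gamma(s))>t+2\eta\}$ and $f_\varepsilon=(U_\varepsilon\circ\gamma)'/g_\varepsilon(\gamma)$. For small $\varepsilon$, the set $Q$ contains $x,y$ and misses $\gamma(E)$. Measuring the length of $\Pi\circ\gamma$ gives
$$|x-y|\le|E^c|+\int_E\sqrt{1-f_\varepsilon^2}\,ds .$$
As $\varepsilon\to0$, the functions $f_\varepsilon$ converge weakly in $L^2$ to a function of modulus $\cos\alpha$. The integral is concave in $f_\varepsilon$, hence weakly upper semicontinuous. Let $\varepsilon\to0$ and then $\eta\to0$. $\square$

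The next proposition is the central estimate. It tolerates the errors that the graph will introduce.

**Proposition 5 (Short paths contain no wide pair).** *Let $\gamma$ be a compact path, $T=\max_\gamma U$ and $\lambda\in[0,1]$, with $\sqrt\lambda\,(T-\min_{\mathbb R^d}U)\le1$. Suppose that every subpath, with endpoints $a$ and $b$ say, has $q$-length at most*
$$(1+\lambda)\big(h(a)+h(b)\big)+e^{-T}.$$
*Then no two points of $\gamma$ form a wide pair.*

*Proof.* The hypotheses pass to subpaths. So suppose that the endpoints $x,y$ are wide with parameter $t$, and put $m=m(t-3)$.

We have $L(\gamma)\le5e^{1-t}$. By (1), $h\le\frac72e^{1-t}\le e^{3-t}$ on $\gamma$, so $q\ge mh$ on $\gamma$. The part of $\gamma$ in $\{U\le t\}$ therefore has Euclidean length at most $5e/m$.

For $s\in\{t,t+1,\dots\}$ with $s<T$, let $\gamma_s$ be the subpath between the first and last visits to level $s$. Along it, $h$ falls from $e^{-s}$ to $e^{-T}$ and rises again. Hence
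$$L(\gamma_s)\le2(1+\lambda)e^{-s}+e^{-T}\le5e^{-s},\qquad\int_{\gamma_s}q\cos\alpha\ge2(e^{-s}-e^{-T}).$$
The Cauchy–Schwarz inequality and $\sin^2\alpha\le2(1-\cos\alpha)$ give
$$\int_{\gamma_s}q\sin\alpha\le\sqrt{10e^{-s}(2\lambda e^{-s}+3e^{-T})}\le6e^{-s}\big(\sqrt\lambda+e^{(s-T)/2}\big).$$
The part of $\gamma$ in $\{s<U\le s+1\}$ belongs to $\gamma_s$, and $q\ge me^{-s-1}$ there. Lemma 4 now yields
$$m|x-y|\le5e+6e\sum_s\big(\sqrt\lambda+e^{(s-T)/2}\big)\le5e+6e\,(2+2.6)<100,$$
a contradiction. $\square$

The next two lemmas supply wide pairs for the two parts of the theorem.

**Lemma 6 (Wide pairs are frequent).** *The pair $(X_1,X_2)$ is wide with probability at least $c_0^d$.*

*Proof.* All constants in this proof are absolute. Wideness is unaffected by translations, dilations and constant factors in $q$. So we may assume that $\min W=W(0)=0$ and that $E=\{W\le1\}$ has inradius $1$.

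By convexity, $\{W\le s\}\subset sE$ for $s\ge1$. This implies
$$\int q^d\le(1+d!/d^d)\operatorname{vol}E\le2\operatorname{vol}E .\tag{3}$$
If $j\le W(z)<j+1$, the largest ball around $z$ inside $\{W\le j+1\}$ has radius at most $j+1$. On this ball $W\ge j-1$, by convexity. Moving repeatedly to the nearest point of the next integer level set of $W$ gives $h(z)\le\sum_{i\ge j}(i+1)e^{1-i}$. Therefore
$$W\le2U+C_1.\tag{4}$$
Let $z_0$ be the center of a unit ball in $E$. Each point of $(z_0+E)/2$ is the center of a ball of radius $1/2$ in $E$, so $U\le2$ on this set.

Put $t=210$ and $Q=\{U\le t\}$. This convex body has volume at least $2^{-d}\operatorname{vol}E$, diameter $\Delta\ge1$, and inradius at most $R=2t+C_1$. Apply convexity of $U$ along half-lines from a point with $U\le2$. Together with (2), this gives
$$m(t-5/2)\ge(t-9/2)/\Delta .$$

Choose $a,b\in\partial Q$ at distance $\Delta$, and let $\varepsilon=e^{-t}/3$. Put $\Gamma_a=\partial Q\cap B(a,\Delta/5)$, and let $S_a$ be its $\varepsilon$-neighborhood. Define $S_b$ likewise. Since $|\nabla h|\le1$, we have $|U-t|\le1/2$ on both sets. Their distance is at least $\Delta/2$, so every pair in $S_a\times S_b$ is wide.

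Each point of $a+(Q-a)/10$ has a nearest point of $\partial Q$ that lies in $\Gamma_a$, at distance at most $R$. A maximal $2\varepsilon$-separated subset of $\Gamma_a$ then shows that
$$\operatorname{vol}S_a\ge\Big(\frac{\varepsilon}{R+2\varepsilon}\Big)^d10^{-d}\operatorname{vol}Q\ge c^d\operatorname{vol}E .$$
By (4), $q\ge c$ on $S_a$. So (3) gives $P(X_1\in S_a)\ge c^d$ for a smaller $c$. The same holds for $S_b$. $\square$

**Lemma 7 (Outer pairs lead to wide pairs).** *Let $W$ be $C^2$ and superlinear. For almost every outer pair $(x,y)$, every path from $x$ to $y$ whose $q$-length is sufficiently close to $h(x)+h(y)$ contains a wide pair.*

*Proof.* By the theorems of Rademacher and Fubini, we may assume that $h$ and $D_q(\cdot,y)$ are differentiable at $x$. The nonnegative function $h+h(y)-D_q(\cdot,y)$ vanishes at $x$, so the two gradients agree.

A minimizing path from $x$ to $y$ in $\mathbb R^d$ would therefore start in the same direction as a ray from $x$. Both solve the geodesic equation of a $C^2$ metric, so they would coincide on $[0,h(x))$. Since the ray is unbounded, no minimizing path exists.

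Now suppose that $\gamma_j$ are paths from $x$ to $y$ without wide pairs and that $L(\gamma_j)\to h(x)+h(y)$. No subsequence stays in a compact set, since its limit would be minimizing. Cut $\gamma_j$ at a point that tends to infinity. The lengths of the two pieces tend to $h(x)$ and $h(y)$, so along a subsequence the pieces converge to rays from $x$ and $y$. These rays are disjoint, because a common point would give $D_q(x,y)<h(x)+h(y)$.

Let $x_t,y_t$ be the points of the rays at level $t\ge t_0=\max(U(x),U(y))$. Apply Lemma 4 to the path that follows the first ray from $x_{t_0}$ to $x_t$, goes straight to $y_t$, and follows the second ray back to $y_{t_0}$. It gives
$$|x_t-y_t|\ge|x_{t_0}-y_{t_0}|>0.$$
By (2) and superlinearity, $m(t)\to\infty$. So for large $t$, all pairs close to $(x_t,y_t)$ are wide. Some $\gamma_j$ contains such a pair, a contradiction. $\square$

We turn to the graph. Let $\eta_d$ be the volume of the unit ball, and set
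$$\Lambda=\log n,\quad\lambda=\Lambda^{-3},\quad\ell=\Lambda^8,\quad r=\Big(\frac{k}{n\eta_d}\Big)^{1/d},\quad\Omega=\{q\ge r\Lambda^J\}.$$
Here $J\ge8$ is a sufficiently large constant depending on $d$ and $\beta$. We take $K>d(J+\beta+4)$, so that $r\Lambda^{J+\beta+4}\to0$.

The set $\Omega$ is convex, eventually contains any given compact set, and lies in a ball $B(0,C\Lambda)$. On twice this ball, $W$ is $O(\Lambda^\beta)$-Lipschitz by convexity and the growth assumption.

The *local unit* at $z\in\Omega$ is the length $r/q(z)\le\Lambda^{-J}$. Within $O(\ell^2)$ local units of $z$, both $p$ and $q$ vary by a factor $1\pm\delta$, where $\delta=O(\Lambda^{\beta+16-J})=o(\lambda)$.

For $k$ of order $\log n$, single edges are too irregular to give relative accuracy $\lambda$. We obtain this accuracy over stretches of $\ell$ local units.

**Lemma 8 (Hop counts at one scale).** *There are deterministic numbers $N\in[\ell/2,5\ell]$ such that, with probability tending to $1$, the following holds for all $z\in\Omega$, in local units at $z$.*

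1. *There is a vertex within distance $1$ of $z$.*
2. *Edges with an endpoint in $B(z,2\ell)$ have length at most $3$. Any two vertices $u,v$ in this ball satisfy $D_{sp}(u,v)\le20\ell$.*
3. *If moreover $\big||u-v|-\ell\big|\le3$, then $|D_{sp}(u,v)-N|\le\lambda N$.*

*Proof.* Replace the sample by a Poisson process of intensity $np$. Conditioning on $n$ points multiplies failure probabilities by $O(\sqrt n)$. The set $\Omega$ has a net of $O(n\Lambda^d)$ points whose mesh is at most one local unit. So it suffices to treat a fixed $z$, with failure probability $O(n^{-2})$ and some slack in the constants.

Use local coordinates centered at $z$, and let $Q=[-\ell^2,\ell^2]^d$. The intensity on $2Q$ is $(1\pm\delta)k/\eta_d$. For large $k_d$, Chernoff bounds on a grid of centers show that, with the required probability, every ball centered in $Q$ contains

- at least one point, if its radius is $1/10$;
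- at most $k$ points, if its radius is $1/2$;
- more than $k+1$ points, if its radius is $2$.

Vertices in $Q$ at distance at most $1/2$ are then adjacent. Edges with an endpoint in $Q/2$ have length at most $2$. Indeed, a nearest neighbor ball of larger radius would contain a ball of radius $2$ that covers this endpoint. Following a segment in steps of length $0.3$ gives
$$D_{sp}(u,v)\le4|u-v|+1\qquad(u,v\in Q/2).\tag{5}$$
This proves statements 1 and 2. We prove statement 3 for vertices $u,v\in B(0,3\ell)$ with $\big||u-v|-\ell\big|\le4$.

*Case $k\ge\Lambda^{3d+2}$.* The three properties hold even with radii $\lambda/20$, $1-\lambda/20$ and $1+\lambda/20$. As in Alamgir and von Luxburg (2012), the argument above then gives
$$\frac{|u-v|}{1+\lambda/20}\le D_{sp}(u,v)\le\frac{|u-v|}{1-3\lambda/20}+1 .$$
So $N=\ell$ works.

*Case $k<\Lambda^{3d+2}$.* We allow costly jumps, a device from percolation theory (compare Garet and Marchand, 2010). For a finite configuration $\omega\subset Q$, let $\tau_\omega(a,b)$ be the least cost of a chain from $a$ to $b$ with two kinds of steps:

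- a kNN edge of $\omega$ of length at most $2$, at cost $1$;
- a jump between any two points $v,v'$, at cost $4|v-v'|+2$.

Consecutive jumps can be merged. By (5), $\tau_\omega(u,v)=D_{sp}(u,v)$ for the vertices in question. Moving an endpoint by a bounded amount changes $\tau$ by a bounded amount.

Fix $a,b\in B(0,4\ell)$ at distance $\ell$. Then $\ell/2\le\tau\le4\ell+2$. Tile $Q$ by unit cubes, and let $I(\omega)$ consist of the cubes within distance $4$ of an edge of an optimal chain. There are at most $C\ell$ of them, and their contents determine that these edges are present.

If $\omega'$ differs from $\omega$ in $j$ cubes of $I(\omega)$, then
$$\tau_{\omega'}(a,b)\le\tau_\omega(a,b)+Cj.\tag{6}$$
To see this, follow the chain. At a missing edge, choose a changed cube within distance $4$, and jump to the end of the last edge of the chain within distance $4$ of that cube. Each cube is used at most once.

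We use the following form of the convex distance inequality (Talagrand, 1995, Theorem 4.1.1). Let $E,E'$ be events in a product space. Suppose that each $\omega\in E$ has a set of at most $s$ coordinates such that every $\omega'\in E'$ differs from $\omega$ in at least $j$ of them. Then $P(E)P(E')\le e^{-j^2/(4s)}$.

Apply this to the homogeneous process of intensity $k/\eta_d$, and let $N$ be the smallest median of $\tau(a,b)$. By (6),
$$P\big(|\tau(a,b)-N|\ge\lambda\ell/4\big)\le4e^{-c\lambda^2\ell}=4e^{-c\Lambda^2}.$$
Only points within distance $C\ell$ of $a$ affect $\tau(a,b)$. By isometry invariance, $N$ does not depend on $a$, $b$ or $z$.

The true process can be coupled to the homogeneous one so that they differ in a Poisson number of points, with mean at most $C\delta k\ell^{2d}$. This mean is at most $1$ if $J$ is large. So they differ in at most $\Lambda$ points, except with probability smaller than any power of $1/n$. By (6), applied in both directions, $\tau$ then changes by at most $C\Lambda=o(\lambda\ell)$. A union bound over a net of $O(\ell^{2d})$ pairs $(a,b)$ finishes the proof. $\square$

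**Proposition 9 (Comparing hops and $q$-length).** *Let $\rho=\ell r/N$. On the event of Lemma 8, the following holds for large $n$.*

1. *If a path $\gamma\subset\Omega$ joins two vertices $u,v$, then $\rho D_{sp}(u,v)\le(1+2\lambda)L(\gamma)+C\ell r$.*
2. *Every graph path in $\Omega$ has an inscribed polygon with the same endpoints and with sides of $q$-length at most $2\ell r$. Between corners that are $j$ edges apart, the polygon has $q$-length at most $(1+2\lambda)\rho j+2\ell r$.*

*Proof.* For part 1, cut $\gamma$ whenever it first reaches local distance $\ell$ from the previous cut, and choose a vertex near each cut. Every piece but the last has $q$-length at least $(1-\delta)\ell r$ and can be replaced by at most $(1+\lambda)N$ edges. The last piece needs at most $20\ell$ edges.

For part 2, take as the next corner the first vertex at local distance at least $\ell$ from the current corner. Every side has $q$-length at most $(1+\delta)(\ell+3)r$. Every side but the last spans at least $(1-\lambda)N$ edges. $\square$

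**Proof of Theorem 1.** Put $\Omega'=\{q\ge r\Lambda^{J+\beta+3}\}$ and $\zeta=r\Lambda^{J+2}$. For a suitable $C$, the mass of $p$ outside $B(0,C\Lambda)$ is at most $1/n$. So the expected number of vertices outside $\Omega'$ is $O(k\Lambda^{d(J+\beta+4)})=o(M)$. With probability tending to $1$, all of them are among the $M$ outliers. We work on this event and that of Lemma 8.

*Shortest paths that avoid the outliers.* Any $a,b\in\Omega$ are joined inside $\Omega$ by a path of $q$-length at most $h(a)+h(b)+Cr\Lambda^{J+1}$. Indeed, follow rays from $a$ and $b$ to $\partial\Omega$, where $q=r\Lambda^J$. The two endpoints can be joined along $\partial\Omega$ within Euclidean length $C\Lambda$, because the nearest point projection maps an enclosing sphere onto $\partial\Omega$ and is $1$-Lipschitz.

Consider a shortest graph path that avoids the outliers. It lies in the convex set $\Omega'$, and so does its inscribed polygon $\gamma$. By both parts of Proposition 9, every subpath of $\gamma$ with endpoints $a,b$ has $q$-length at most
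$$(1+5\lambda)\big(h(a)+h(b)\big)+\zeta.\tag{7}$$
For points that are not corners, extend the subpath to the adjacent corners and use (1).

The Lipschitz bound on $W$ gives $h\ge cq\Lambda^{-\beta}\ge\zeta$ on $\Omega'$. So $T=\max_\gamma U$ satisfies $e^{-T}\ge\zeta$ and $T\le\Lambda$. Since $\sqrt{5\lambda}\,\Lambda\to0$, Proposition 5 shows that $\gamma$ contains no wide pair.

*Lower bounds.* Take the samples from one infinite i.i.d. sequence, so that $(x,y)=(X_1,X_2)$ does not change with $n$. For large $n$, both points lie in $\Omega$ and are connected.

If the pair is wide, we have just seen that no shortest path between them avoids the outliers. Under the assumptions of part 2, the same holds for almost every outer pair once $n$ is large. Otherwise (7) would give polygons of length at most $h(x)+h(y)+o(1)$ without wide pairs, contrary to Lemma 7.

*Upper bound.* Suppose that $(x,y)$ is not outer. Choose $0<\eta<\min(h(x),h(y))$ with $D_q(x,y)<h(x)+h(y)-2\eta$. Proposition 9 gives $\rho D_{sp}(x,y)\le D_q(x,y)+o(1)$.

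Suppose that a shortest path left the compact set $\{h\ge\eta\}$. Its initial segment up to the first vertex outside this set lies in $\Omega$, as does the corresponding final segment. Part 2 of Proposition 9 would then give
$$\rho D_{sp}(x,y)\ge h(x)+h(y)-2\eta-o(1),$$
which is impossible. Since $M=o(n)$, a fixed compact set contains none of the $M$ outliers, with probability tending to $1$.

Thus the probability that $(X_1,X_2)$ violates one of these conclusions tends to zero. By exchangeability and Markov's inequality, so does the fraction of such pairs, in probability. The theorem follows from Lemma 6 and the law of large numbers for U-statistics. $\square$

## 4. Shortest paths for Gaussian densities

For Gaussian data, Theorem 1 identifies the limiting fraction as $\theta(p)$. We now show that it is large.

**Theorem 10 (Gaussian data).** *As $d\to\infty$,*
$$\inf_\Sigma\ \theta\big(\mathcal N(0,\Sigma)\big)\to1,$$
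*where the infimum is over all positive definite $d\times d$ matrices. For the standard Gaussian in the plane, $\theta>0.19$.*

All constants in this section are absolute. After a rotation, a dilation and a rescaling of $q$, we may assume that
$$W(z)=\tfrac12|z|_A^2,\qquad|z|_A^2=\langle z,Az\rangle,\qquad A=\operatorname{diag}(a_i),\quad\max_ia_i=1 .$$
A sample point then has coordinates $\xi_i/\sqrt{da_i}$, with independent standard normal $\xi_i$. Escaping along a coordinate with $a_i=1$, and using (2), we get
$$h\le2q,\qquad h(z)\le q(z)/|Az|.\tag{8}$$

For general $A$ we have no formula for $h$. Instead we turn a given path into an escape route. Let $z(s)$, $0\le s\le\sigma$, be a path of unit Euclidean speed that starts at $x$. Its **unfolding** is
$$\tilde z_i(s)=\operatorname{sgn}(x_i)\Big(|x_i|+\int_0^s|\dot z_i|\Big),\qquad\operatorname{sgn}(0)=1 .$$
It also starts at $x$ and has unit speed. The function $\tilde q(s)=q(\tilde z(s))$ is nonincreasing and at most $q(z(s))$. The next two statements are deterministic and hold in every dimension.

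**Lemma 11 (Gain from unfolding).** *Let $b\ne0$ satisfy $0\le b_i\le|x_i|$. Let $\phi_i(s)$ be the length of $z_i([0,s])\cap[-b_i,b_i]$, and put $u(s)=2\sum_ia_ib_i\phi_i(s)$. Then*
$$L(z)-h(x)\ge\tilde q(\sigma)\,\frac{(e^{u(\sigma)/2}-1)^2}{|Ab|}-h(\tilde z(\sigma)).$$

*Proof.* By symmetry, assume that all $x_i\ge0$. The difference $\tilde z_i^2-z_i^2$ is nonnegative and nondecreasing. If $\phi_i(s)>0$, then at some time up to $s$ we had $z_i=b_i-\phi_i(s)$ and $\tilde z_i\ge b_i+\phi_i(s)$. Hence $\tilde z_i^2-z_i^2\ge4b_i\phi_i$, which gives $q(z)\ge e^u\tilde q$.

Next, $\dot u\le2\sum a_ib_i|\dot z_i|$. This is at most $2|Ab|$, and also at most $2\frac d{ds}W(\tilde z)$. With $B=u(\sigma)$, the second bound gives $\tilde q(s)\ge\tilde q(\sigma)e^{(B-u(s))/2}$. The first then gives
$$L(z)-L(\tilde z)\ge\frac{\tilde q(\sigma)}{2|Ab|}\int_0^Be^{(B-u)/2}(e^u-1)\,du=\tilde q(\sigma)\frac{(e^{B/2}-1)^2}{|Ab|}.$$
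Finally, $h(x)\le L(\tilde z)+h(\tilde z(\sigma))$. $\square$

**Corollary 12 (Reaching a subspace costs more than escaping).** *Let $I$ be a set of coordinates with $\sum_{i\in I}a_ix_i^2\ge0.495$. Every path of Euclidean length $\sigma$ from $x$ to $\{z_i=0\text{ for all }i\in I\}$ has $q$-length at least*
$$h(x)+0.03\,e^{-(|x|_A+\sigma)^2/2}.$$

*Proof.* Again assume that all $x_i\ge0$. Let $b$ be the positive multiple of $(x_i1_{i\in I})$ with $|b|_A^2=0.495$. Then $\phi_i(\sigma)\ge b_i$, so $u(\sigma)\ge0.99$ and $(e^{u(\sigma)/2}-1)^2>0.41$. Also $\tilde z_i(\sigma)\ge2b_i$.

Escape from $\tilde z(\sigma)$ in the direction $w=Ab/|Ab|$. We have $\langle A\tilde z(\sigma),w\rangle\ge2|Ab|$. By Cauchy–Schwarz, $|w|_A^2\ge|Ab|^2/|b|_A^2\ge2|Ab|^2$. Therefore
$$h(\tilde z(\sigma))\le\frac{\tilde q(\sigma)}{|Ab|}\int_0^\infty e^{-2v-v^2}dv<0.38\,\frac{\tilde q(\sigma)}{|Ab|},$$
since the integral equals $\frac{e\sqrt\pi}2\operatorname{erfc}(1)=0.3789\ldots$ Now apply Lemma 11, with $|Ab|\le1$ and $|\tilde z(\sigma)|_A\le|x|_A+\sigma$. $\square$

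**Proof of Theorem 10.** Let $x,y$ be independent sample points. Put $b_i=\min(|x_i|,|y_i|)$ if $x_iy_i<0$, and $b_i=0$ otherwise. The laws of the following quantities do not depend on $A$, and in probability
$$|x|_A^2\to1,\qquad|y|_A^2\to1,\qquad|x-y|_A^2\to2,\qquad|b|_A^2\to\tfrac12-\tfrac1\pi .$$
So we may assume that $|x|_A,|y|_A\le2$, $\;|x-y|_A^2\ge1.98$ and $|b|_A^2\ge1/6$.

Suppose that a path $\gamma$ from $x$ to $y$ has $L(\gamma)<h(x)+h(y)$. We derive a contradiction, outside a further event of uniformly vanishing probability.

*Step 1: the Euclidean length of $\gamma$ is bounded.* Cut $\gamma$ into an arm from $x$ and an arm from $y$, of $q$-lengths less than $h(x)$ and $h(y)$. Their $i$-th coordinates together cover $[-b_i,b_i]$. So one arm, say the arm $z:[0,\sigma]\to\mathbb R^d$ from $x$, has $u(\sigma)\ge2|b|_A^2\ge1/3$. Since $|Ab|\le2$, Lemma 11 and (8) imply
$$|A\tilde z(\sigma)|\le C.\tag{9}$$

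For $s\le\sigma$ we have
$$\int_s^\sigma q(z)\le h(x)-\int_0^s\tilde q\le h(\tilde z(s))\le2\tilde q(s).\tag{10}$$
Thus $6\tilde q(s+6)\le2\tilde q(s)$ whenever $s+6\le\sigma$. So $W(\tilde z)$ increases by at least $1$ on every interval of length $6$. This fact and (10) also hold for the other arm.

For $6\le s\le\sigma/2$, put $w=\tilde z(2s)-\tilde z(s)$. Then $|w|\le s$, and
$$\frac s{12}\le W(\tilde z(2s))-W(\tilde z(s))=\langle Aw,x\rangle+\Big\langle Aw,\tilde z(s)-x+\frac w2\Big\rangle\le2\sqrt{s|Aw|}+\frac32s|Aw| .$$
It follows that $|Aw|\ge c$. The coordinates of $w$ and $\tilde z(s)$ have the same signs, so $|A\tilde z(2s)|^2\ge|A\tilde z(s)|^2+c^2$. By (9), only boundedly many doublings of $s$ are possible. Hence $\sigma\le C$.

Let $\sigma'$ be the Euclidean length of the other arm. If $\sigma'\ge1$, its last unit lies within distance $\sigma+1$ of $x$, where $q\ge c$. Then (10) for that arm gives $\tilde q(\sigma'-1)\ge c/2$. Since $\tilde q$ decays exponentially, $\sigma'\le C$.

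*Step 2: doubling the dimension.* Parameterize $\gamma$ on $[0,2t_0]$ so that $|\dot\gamma|=q(\gamma)$. In $\mathbb R^{2d}$, with the matrix $A\oplus A$, consider the path
$$Z(t)=\tfrac12\big(\gamma(t)+\gamma(2t_0-t),\ \gamma(t)-\gamma(2t_0-t)\big),\qquad0\le t\le t_0 .$$
We keep the symbols $A,W,q,h$ in this space. Let $q_1,q_2$ be the values of $q$ at $\gamma(t)$ and $\gamma(2t_0-t)$. The parallelogram law gives $q(Z)=\sqrt{q_1q_2}$ and $|\dot Z|^2=(q_1^2+q_2^2)/2$. Hence
$$L(Z)\le\int_0^{t_0}\frac{q_1^2+q_2^2}2\,dt=\frac{L(\gamma)}2 .$$
By Step 1, $Z$ has bounded Euclidean length. Its second block runs from $(x-y)/2$ to $0$. Write $Z_0=Z(0)$. Corollary 12 gives an absolute constant $c_1>0$ with
$$h(Z_0)+c_1<\tfrac12\big(h(x)+h(y)\big).\tag{11}$$

*Step 3: the three escape distances nearly agree.* Fix $\varepsilon>0$. In either space, let $P_j$ be the projection onto the coordinates with $a_i\in((j-1)\varepsilon,j\varepsilon]$. We omit empty groups, and at most $\lceil1/\varepsilon\rceil$ remain.

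The variables $|P_jAx|^2$ and $|P_jAy|^2$ have the same mean and variance at most $2/d$. Their average is $|P_jAZ_0|^2$. So with probability tending to $1$, uniformly in $A$,
$$\sum_j\big(|P_jAx|-|P_jAZ_0|\big)^2\le\varepsilon^2,\qquad W(x)\ge W(Z_0)-\varepsilon .$$
Define a $1$-Lipschitz map $\Phi:\mathbb R^{2d}\to\mathbb R^d$ by
$$\Phi(Z_0+w)=x+\sum_j|P_jw|\,\frac{P_jAx}{|P_jAx|}.$$
Comparing the constant, linear and quadratic terms gives
$$W(\Phi(Z_0+w))\ge W(Z_0+w)-\varepsilon(1+|w|)^2 .$$

Let $0<\eta<e^{-2}$, and follow a ray from $Z_0$ until $q$ first equals $\eta$. Since $h(Z_0)\le2$, this takes Euclidean length at most $2/\eta$. Map this path by $\Phi$ and apply (8) at its endpoint. We obtain
$$h(x)\le e^{\varepsilon(1+2/\eta)^2}\big(h(Z_0)+2\eta\big).$$
Choose first $\eta$ and then $\varepsilon$ as small absolute constants. Then $h(x)\le h(Z_0)+c_1$, and in the same way $h(y)\le h(Z_0)+c_1$. This contradicts (11) and proves the first claim.

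*The planar case.* Here $A=I$, $x=\xi/\sqrt2$ and $y=\xi'/\sqrt2$, with standard normal vectors $\xi,\xi'$. Suppose that a unit vector $v$ satisfies $\langle\xi,v\rangle\ge1$ and $\langle\xi',v\rangle\le-1$. Every path from $x$ to $y$ crosses $v^\perp$, so $(x,y)$ is outer by Corollary 12.

The two conditions on $v$ define independent, uniformly rotated arcs of the circle, each shorter than a half circle. If both are nonempty, they meet with probability equal to the sum of their lengths divided by $2\pi$. Therefore
$$\theta\ge2\,P(\xi_1\ge1)\,P(|\xi|\ge1)=0.192\ldots\qquad\square$$

## 5. Consequences in applications

With Euclidean edge weights, none of this happens. The construction behind (5) joins two fixed points by a graph path of bounded Euclidean length. Weighted shortest paths therefore stay in a bounded set, and the fraction that visit the outliers tends to $0$.

### 5.1 Betweenness centrality

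The betweenness of a vertex is the sum, over all pairs of other vertices, of the fraction of their shortest paths that pass through it. It is often read as a measure of how central the vertex is.

By Theorem 1, the $M$ outliers have total betweenness at least $(c_0^d-o_P(1))\binom n2$. For polylogarithmic $k$, one of them thus has betweenness at least $n^2/\mathrm{polylog}(n)$. Up to the logarithmic factor, this is the largest value possible in any graph. Very high betweenness in an unweighted kNN graph therefore need not indicate a typical point or a bridge between clusters. It already occurs in the tail of a single Gaussian.

### 5.2 Isomap

Take any fixed number of independent points from a high-dimensional Gaussian. By Theorem 10, with probability close to $1$ all their distances are $D_q(x,y)=h(x)+h(y)$. This is the metric of a star whose center is the point at infinity.

The statement includes covariances with a few dominant eigenvalues. For these, Euclidean distances approximately reveal the leading principal coordinates. The limit of the unweighted graph distance retains only one number for each point, its escape distance.

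## 6. Conclusions and outlook

For log-concave data, the detours in an unweighted kNN graph do not stop at a finite depth. A constant fraction of the shortest paths goes all the way to the $k\,\mathrm{polylog}(n)$ most extreme points. For Gaussian data this fraction approaches $1$ in high dimension.

We have not optimized the constant $c_0$ or the exponent $K$, and we do not treat $k$ below order $\log n$. Our limits are also taken in a fixed order, first $n\to\infty$ and then $d\to\infty$. How large the sample must be, as a function of $d$, before the outliers take over remains open.
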